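# What Does a Riemann-Lebesgue Forest Estimate?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Riemann-Lebesgue Forest (RLF) cuts some of its nodes on the response $Y$. Training points cross such a cut according to their responses, while a query crosses it according to a local prediction. We ask what this procedure converges to. With accurate local models, repeated response cuts climb $f(y\mid x)/\sqrt{g(y)}$, where $g$ is the density of $Y$ over the current cell. For any fixed positive probability of response cuts, any design and smooth symmetric log-concave noise, the forest overshoots both extremes of a nonconstant regression function. It is consistent if and only if that function is constant. With the data-driven probability, RLF is inconsistent in every Lipschitz additive Gaussian model with uniform design and at least two active variables, a setting in which consistency has been claimed. In contrast, with the inconsistent nearest neighbour rule as local model, a clipped and subagged RLF is consistent for every bounded regression function.

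## 1 Introduction

Random Forest (RF) [3] predicts by averaging responses over small boxes of the feature space. Qin and Huang [9] added a second kind of cut. Besides the usual "Riemann" cuts on a feature, their trees make "Lebesgue" cuts on the response. The response of a query is unknown, so a local forest estimates it and the estimate selects the child. They report gains over RF on many datasets. Appendix A.5 of their preprint also states that RLF is consistent for additive models with Gaussian noise, by appeal to the proof of Scornet, Biau and Vert [11].

Below a Lebesgue cut, however, the training responses are truncated, and their mean no longer estimates $E[Y\mid X=x]$. Each tree is pushed up or down. The pushes might cancel over a forest, especially under symmetric noise. We show that they do not.

Several earlier results are related. Beygelzimer, Langford and Ravikumar [1] showed that, for any fixed tree over three or more class labels, greedy routing is inconsistent for *some* distribution. Chetverikov, Shaikh and Wilhelm [4] proved that one-dimensional deep random forests are inconsistent because their variance does not vanish. Hara and Chellappa [6] also grow trees by clustering responses. Our results concern trees whose cuts are learned from the data. They cover *every* nonconstant regression function when the cut probability is fixed, and the failure is a bias that subsampling cannot remove. We know of no earlier description of the limit of RLF.

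The main idea can be seen on a short response interval with centre $\xi$ and length $\ell$. There,

$$
\text{local prediction}\approx \xi+\frac{\ell^2}{12}\,\partial_y\log f(\xi\mid x),\qquad \text{optimal cut}\approx \xi+\frac{\ell^2}{24}\,(\log g)'(\xi).
$$

The query therefore moves up when $f/\sqrt g$ is increasing. The tree behaves like a nested-interval mode estimator [10], with a repulsion from common values of $Y$. An inequality valid on all intervals (Lemma A.4) turns this local effect into a bias of known sign.

Section 2 defines the estimator and its limiting object. Section 3 states the results, and Section 4 computes the bias in two examples. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Preliminary

Let $Y=m(X)+Z$, where $X\in[0,1]^d$ has any law and $m$ is bounded and measurable. Write $\rho^*$ for the law of $m(X)$, and $a,b$ for the endpoints of its support. The noise $Z$ is independent of $X$. Its density $\varphi$ is positive, even, log-concave and $C^1$, with $\varphi'<0$ on $(0,\infty)$. Gaussian and logistic noise qualify. Gaussian noise is scaled to unit variance.

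The *additive model* is the case where $X$ is uniform, $Z$ is Gaussian and $m(x)=\sum_i m_i(x_i)$ with continuous $m_i$.

Let $T_k$ be a tree grown on $k$ i.i.d. points, and put $h_k(x)=E\,T_k(x)$. The forest $F_n$ averages $M$ such trees, grown on random subsets of size $k=k_n\to\infty$ from $n$ points. For an independent query $X$ and any $M$,

$$
E(F_n(X)-m(X))^2\ge E(h_k(X)-m(X))^2. \tag{1}
$$

Put $K=\lfloor\frac1{10}\log_2k\rfloor$. An event is *negligible* if its probability is $o(\log^{-2}k)$. Since $|T_k|\le\max_i|Y_i|$ and $Z$ has exponential tails, negligible events contribute $o(1)$ to the first two moments of $T_k(X)$.

### 2.2 Riemann-Lebesgue Tree and local model

A node is a product $A=R\times I$ of a box and an interval $I=[\alpha,\beta)$, possibly unbounded. A cut into parts with relative masses $w,1-w$ and mean responses $\bar y_1,\bar y_2$ has *gain* $w(1-w)(\bar y_1-\bar y_2)^2$. Let $L$ be the best empirical gain of a Riemann cut among $m_{try}$ random features. Let $\tilde L$ be the best empirical gain of a cut $\{Y<z\},\{Y\ge z\}$. Then $L\le\tilde L$, because an optimal two-means partition on the line is a threshold partition.

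A node receives a Riemann cut with probability $\tilde p$ and the best Lebesgue cut otherwise. At a Lebesgue cut, a local model $\hat\mu_A$ is fitted to the points of $A$, and the query goes up if $\hat\mu_A(X)\ge z$. Nodes with at most $M_{node}\le\sqrt k$ points are leaves and return their mean response. We study both choices of $\tilde p$ from [9].

- **Tuned RLF.** Here $\tilde p\in[0,1)$ is fixed and there is no depth limit. Riemann cuts may follow any axis-parallel rule. If none is available, the node is passed down unchanged.
- **Data-driven RLF.** Here $\tilde p=\tilde L/(L+\tilde L)$, Riemann cuts are CART cuts, and the depth is limited to $D_k\to\infty$ with $D_k\le K$. There are at most $k^{1/10}$ leaves, which is within the regime of the consistency statement in [9].

Let $\mu_I(v)$ be the mean of $v+Z$ given $v+Z\in I$. The regression function in node $A$ is $\mu_I(m(x))$. Let $A_j=R_j\times\hat I_j$, $j\ge0$, be the successive Lebesgue nodes of depth less than $K$ on the query's path. We call the local model *accurate* if:

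**(C)** For every $j$ and $\epsilon>0$, the event that $A_j$ exists and $|\hat\mu_{A_j}(X)-\mu_{\hat I_j}(m(X))|>\epsilon$ is negligible.

**Proposition 2.1.** *In the additive model, Breiman's forest with a fixed number of trees, any $m_{try}$ and depth $K$ satisfies (C). For any design and continuous $m$, so does a regular histogram with at most $2^K$ cells and mesh tending to zero.*

### 2.3 Lebesgue chains

For a probability measure $\rho$ on $[a,b]$, let $g_\rho(y)=\int\varphi(y-v)\,\rho(dv)$. The density of $Y$ given $X\in R$ has this form.

A *chain at level* $v\in[a,b]$ is a sequence $(\rho_j,I_j,z_j)_{j\ge0}$, with $I_0=\mathbb R$ and $I_j=[\alpha_j,\beta_j)$, such that:

1. $z_j$ maximizes the gain for $g_{\rho_j}$ restricted to $I_j$.
2. $I_{j+1}$ is the upper part of $I_j$ if $\mu_{I_j}(v)>z_j$, the lower part if $\mu_{I_j}(v)<z_j$, and either part in case of equality.

The measures $\rho_j$ are arbitrary and absorb the effect of all Riemann cuts. By Lemma A.1, the intervals shrink to a point $\tau\in[-\infty,\infty]$, the *limit* of the chain. We metrize $[-\infty,\infty]$ through $\arctan$, and measures by the Lévy metric.

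## 3 Theoretical analysis of RLF

### 3.1 The limit of a tree

**Theorem 3.1.** *Consider tuned RLF under (C), and fix $\epsilon>0$ and $J\ge1$. Outside a negligible event, $T_k(X)$ is within $\epsilon$ of the limit of a chain with $|v-m(X)|\le\epsilon$. For $j<J$, its $\rho_j$ is within $\epsilon$ of the conditional law of $m$ on $R_j$. If $\tilde p=0$, one may take $\rho_j\equiv\rho^*$.*

*Moreover, every chain has the following properties.*

*(i) Suppose $\tau$ is finite and $\rho_j\to\rho$. Put $H(y)=\varphi(y-v)/\sqrt{g_\rho(y)}$. If $H'(\tau)>0$, then $\beta_j=\tau$ eventually. If $H'(\tau)<0$, then $\alpha_j=\tau$ eventually.*

*(ii) For Gaussian noise, $v-7(b-v)\le\tau\le v+7(v-a)$.*

In words, the tree stops at a critical point of $H$ unless an earlier cut blocks its ascent.

### 3.2 Overshoot of tuned RLF

**Theorem 3.2.** *Consider tuned RLF under (C). If $a=b$, then $T_k(X)\to m(X)$ in $L^2$. If $a<b$, there are $\gamma,\eta>0$ such that*

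$$
\liminf_k E[T_k(X)\mid m(X)\ge b-\eta]\ge b+\gamma,\qquad \limsup_k E[T_k(X)\mid m(X)\le a+\eta]\le a-\gamma .
$$

*Hence, for any number of trees and any $k_n\to\infty$, the forest is $L^2$-consistent if and only if $m(X)$ is almost surely constant.*

### 3.3 Inconsistency of data-driven RLF

The data-driven rule makes Lebesgue cuts rare once the signal in a cell is exhausted, so the intervals need not shrink. Inconsistency now has a different source: the mean prediction jumps across a level set of $m$.

**Theorem 3.3.** *In the additive model, let all $m_i$ be Lipschitz and at least two be nonconstant. Then data-driven RLF under (C) satisfies*

$$
\liminf_k E(h_k(X)-m(X))^2>0 .
$$

The consistency statement in [9] asserts that this limit is zero and places no condition on the local forests. Its conclusion therefore fails for the local forests of Proposition 2.1.

### 3.4 Consistency from an inconsistent local model

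**Theorem 3.4.** *Let $X$ have a density. Consider tuned RLF whose local model returns the response of the query's nearest neighbour within the node. Let $Y^{NN}$ be the response of its nearest neighbour among all $k$ points. Then $T_k(X)-Y^{NN}\to0$ in probability.*

*If the trees are clipped to $[-B_k,B_k]$ with $B_k\to\infty$ slowly enough, and $k/n\to0$ and $M\to\infty$, then $E(F_n(X)-m(X))^2\to0$.*

No additivity or continuity is needed. A noisy local model sends the query across each cut as a fresh response would cross it, and the forest becomes asymptotically a subagged nearest neighbour rule [2].

## 4 Examples

Both examples assume (C), Gaussian noise and sufficiently small $\delta$. The constant $C$ is absolute.

### Example 1: A weak signal is doubled

Let $\tilde p=0$ and $|m-Em(X)|\le\delta$. Outside a negligible event,

$$
\big|T_k(X)-\big(2m(X)-Em(X)\big)\big|\le C\delta^2 . \tag{2}
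$$

The limiting risk is thus $\operatorname{Var}m(X)+O(\delta^3)$. To leading order, a pure Lebesgue tree with perfect local models does no better than the constant predictor.

### Example 2: A straight line acquires jumps

Let $d=1$, let $X$ be uniform and let $m(x)=\delta(2x-1)$. Write $r_i(x)=1$ if the $i$-th binary digit of $x$ is one, and $r_i(x)=-1$ otherwise. For data-driven RLF,

$$
\limsup_k\Big\|h_k-m-\sqrt{\pi/2}\;\delta^2\sum_{i\ge1}4^{-i}r_i\Big\|_{L^1}\le C\delta^3 . \tag{3}
$$

The series has $L^1$ norm $1/4$ and jumps at every dyadic rational in $(0,1)$. So inconsistency also occurs with one active variable.

## 5 Discussion and Limitation

A Lebesgue cut has a larger training gain than a Riemann cut, but a query cannot follow it as a training point does. Making the local model accurate does not repair this mismatch. These asymptotic results do not contradict the experiments in [9]. Example 1 suggests that Lebesgue cuts may offset the finite-sample shrinkage of RF, although we have not proved this and have run no simulations.

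The experiments in [9] mostly use local forests of ten trees. If such trees are fully grown on continuous features, (C) should not be expected to hold [4]. That case lies between Theorems 3.2 and 3.4, and we do not settle it. For the data-driven rule with one active variable, we cover only Example 2. We have not optimized the constant 7.

## A Appendix

We use Lloyd's *midpoint rule* [8]: an optimal population cut is the midpoint of the means of its two parts. A *compact family* of intervals is a compact subset of $\{(\alpha,\beta)\in[-\infty,\infty]^2:\alpha<\beta\}$. On such a family, $P(v+Z\in I)$ is bounded below for $v\in[a,b]$.

### A.1 Compactness and sampling error

**Lemma A.1.** *(a) For a compact family $\mathcal I$ there is $c>0$ such that, for all $\rho$ and $I\in\mathcal I$, the best gain is at least $2c$. Every cut within $c$ of the best gain satisfies $|z|\le1/c$ and $\alpha+c\le z\le\beta-c$. A nested sequence of intervals therefore receives only a bounded number of such cuts while it stays in $\mathcal I$.*

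*(b) The set of chains is compact in the product topology. Their intervals shrink uniformly to points of $[-\infty,\infty]$, and $\tau$ is continuous.*

*Proof.* The gain of the cut $z$ is $\operatorname{Cov}(Y,1_{Y\ge z})^2/(w(1-w))$. It is jointly continuous in $(\rho,I,z)$; at $w\in\{0,1\}$ this follows from Cauchy–Schwarz and uniform integrability of $Y^2$. It is positive exactly when $\alpha<z<\beta$. Compactness gives the bounds in (a). Successive cuts are then $c$-separated points of $[-1/c,1/c]$.

By induction, the $j$-th intervals of all chains lie in a compact family. The conditions defining a chain are closed, so the set of chains is compact. If $\lim\alpha_j<\lim\beta_j$, a whole chain would stay in a compact family, contradicting (a). Dini's theorem makes the shrinking uniform, and continuity of $\tau$ follows. ∎

**Lemma A.2.** *Fix a compact family $\mathcal I$. Call $R\times I$ large if $I\in\mathcal I$ and $P(X\in R)\ge k^{-1/4}$. Outside a negligible event:*

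*(a) Every large node has more than $\sqrt k$ points. Its empirical mean and all its empirical gains are within $k^{-1/100}$ of their population values.*

*(b) Among $O(k^{1/5})$ boxes chosen independently of the query, all those containing it have mass at least $k^{-1/4}$.*

*Proof.* Truncate $Y$ at $C\log k$ and apply the Vapnik–Chervonenkis inequality [5]. With probability $1-O(1/k)$, all $|Y_i|\le C\log k$, and the empirical averages of $1_A$ and $Y1_A$ have error at most $k^{-1/3}$ for every box $A\subset\mathbb R^{d+1}$. A large node has mass at least $ck^{-1/4}$. Conditional averages in it therefore have error $O(k^{-1/12}\log k)$.

If $\min(w,1-w)\le k^{-1/50}$, both versions of a gain are $O(k^{-1/50}\log^2k)$. Otherwise they differ by $O(k^{-1/12+1/25}\log^3k)$. This proves (a). Part (b) fails with probability $O(k^{1/5-1/4})$. ∎

**Lemma A.3.** *Fix $J$ and $\epsilon>0$. Consider the first $J$ Lebesgue cuts above depth $K$ on the query's path, or all of them if there are fewer. Outside a negligible event, the intervals they produce lie in a fixed compact family. Under (C), the level $m(X)$ and the corresponding laws, intervals and cuts are also within $\epsilon$ of an initial segment of a chain.*

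*Proof.* The first claim follows by induction from Lemmas A.1(a) and A.2, for any local model. Under (C), for each $\eta>0$, the observed sequence satisfies the two chain conditions up to an error $\eta$, outside a negligible event. Any limit of such approximate segments as $\eta\to0$ is an exact segment, and every exact segment extends to a chain. By compactness, a small enough $\eta$ gives the claim. ∎

### A.2 A routing inequality

**Lemma A.4.** *Let $z$ be an optimal cut for $g_\rho$ on $I$.*

*(a) If $z<b$, then $\mu_I(b)>z$.*

*(b) Suppose $\rho$ is not the point mass at $b$. Then (a) also holds for $z=b$. If $I=\mathbb R$, then $z<b$.*

*(c) For Gaussian noise, if $z<b$ and $0\le b-v\le(b-z)/8$, then $\mu_I(v)>z$.*

*The mirror statements hold at $a$.*

*Proof.* Translate so that $z=0$ and $I=[-s,t)$. Under the density $\varphi(\cdot-b)$, let $P_+$ and $P_-$ be the masses of the two parts. Let $W_+$ and $W_-$ be the distance to $0$ conditional on each part. Their densities are

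$$
u_+(y)=\varphi(y-b)/P_+\ \text{ on }(0,t),\qquad u_-(y)=\varphi(y+b)/P_-\ \text{ on }(0,s).
$$

By log-concavity, $g_\rho/\varphi(\cdot-b)$ is nonincreasing. Replacing $g_\rho$ by $\varphi(\cdot-b)$ can therefore only raise the mean of each part, and the midpoint rule gives

$$
EW_+\ge EW_-=:\lambda. \tag{4}
$$

Put $r(y)=\varphi(y-b)/\varphi(y+b)$.

(a) Here $b>0$, so $r$ is nondecreasing and $r(y)>1=r(0)$ for $y>0$. Decrease $t$ until (4) is an equality. This only lowers $\mu_I(v)$, for every $v$. Now $t<s$, since $t\ge s$ would give $EW_+>EW_-$. Therefore

$$
\int_0^t(t-y)u_+=t-\lambda=\int_0^s(t-y)u_-\le\int_0^t(t-y)u_- .
$$

Let $\nu$ be the law on $(0,t)$ with density proportional to $(t-y)u_-(y)$. Since $u_+=r\,u_-P_-/P_+$ there, the last display says

$$
P_+/P_-\ge\int r\,d\nu>1. \tag{5}
$$

Hence $\mu_I(b)=\lambda(P_+-P_-)/(P_++P_-)>0$.

(b) The ratio $g_\rho/\varphi(\cdot-b)$ has negative derivative at $b$. So (4) is strict whenever $b$ is interior to $I$. If $b=0$, then $u_\pm$ are truncations of one function, so $t>s$ and $\mu_I(b)>0$. If $I=\mathbb R$ and $b\le0$, then $r$ is nonincreasing. This gives $EW_+\le EW_-$, a contradiction.

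(c) Continue from (a), where now $r(y)=e^{2by}$ and $u_-'=-(y+b)u_-$. Integration by parts gives $E[W_-(W_-+b)]\le1$, so $\lambda(\lambda+b)\le1$. Thus $u_-(y)e^{y/\lambda}$ is nondecreasing on $(0,\lambda)$. So is $(t-y)/(\lambda-y)$, because $t>\lambda$. Hence $\nu$ stochastically dominates the law on $(0,\lambda)$ with density proportional to $(\lambda-y)e^{-y/\lambda}$, whose mean is $(3-e)\lambda$. By (5) and Jensen's inequality,

$$
\log(P_+/P_-)\ge2(3-e)b\lambda>0.56\,b\lambda .
$$

Put $\eta=b-v$. The sign of $\mu_I(v)$ is that of $P_+E[W_+e^{-\eta W_+}]-P_-E[W_-e^{\eta W_-}]$. Each $u_\pm$ is log-concave with mean $\lambda$. It exceeds the exponential density of mean $\lambda$ only on an interval, so it is smaller in convex order. Using Jensen's inequality for the size-biased law of $W_+$, we get

$$
E[W_+e^{-\eta W_+}]\ge\lambda e^{-\eta EW_+^2/\lambda}\ge\lambda e^{-2\eta\lambda},\qquad E[W_-e^{\eta W_-}]\le\frac{\lambda}{(1-\eta\lambda)^2}.
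$$

Finally $\eta\lambda\le b\lambda/8\le1/8$, so $2\eta\lambda-2\log(1-\eta\lambda)\le4.14\,\eta\lambda<0.52\,b\lambda$. The sign is positive. ∎

### A.3 Proof of Theorem 3.1

By Lemma A.1(b), we may enlarge $J$ until the $J$-th interval of every chain has diameter less than $\epsilon/2$. By Lemmas A.2 and A.3, outside a negligible event the path does not stop above depth $K$ before its $J$-th Lebesgue cut. The coins along the path are i.i.d., so having fewer than $J$ Lebesgue cuts among the first $K$ is negligible. The prediction lies in the interval produced by the $J$-th cut, whatever happens deeper. Lemma A.3 now gives the first claim. If $\tilde p=0$, all the approximate segments in its proof have $\rho_j=\rho^*$.

(i) Let $q$ be a positive $C^1$ function. Take intervals with centre $\xi$ and length $\ell$ shrinking to $\tau$. By Taylor's formula, the mean under $q$ is

$$
\xi+\frac{\ell^2}{12}\big((\log q)'(\tau)+o(1)\big).
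$$

The functions $g_{\rho_j}$ converge to $g_\rho$ locally in $C^1$, so the expansion applies to both parts of $I_j$. Let their lengths be $\ell_\pm$. The midpoint rule gives

$$
z_j-\xi=\frac{\ell_-^2+\ell_+^2}{12}\big((\log g_\rho)'(\tau)+o(1)\big).
$$

In particular $\ell_\pm=\ell/2+O(\ell^2)$. Subtracting this from the expansion for $q=\varphi(\cdot-v)$ gives

$$
\mu_{I_j}(v)-z_j=\frac{\ell^2}{12}\big((\log H)'(\tau)+o(1)\big).
$$

If $H'(\tau)>0$, the chain eventually always goes up, so $\beta_j$ is eventually constant. The other case is symmetric.

(ii) By Lemma A.4(c), every cut below $v-7(b-v)$ sends the chain up. Thus $\beta_j\ge v-7(b-v)$ for all $j$. The upper bound is symmetric. ∎

### A.4 Proof of Theorem 3.2

By Lemma A.4(a), every chain at level $b$ has $\beta_j\ge b$, so $\tau\ge b$. Likewise $\tau\le a$ at level $a$. With Theorem 3.1, this settles the case $a=b$.

Let $a<b$, and take a chain at level $b$ with $\rho_j\equiv\rho^*$. By Lemma A.4(b), $\beta_j>b$ for all $j$. Also $H'(b)>0$, since $\varphi'(0)=0$ and $g_{\rho^*}'(b)<0$. Theorem 3.1(i) therefore excludes $\tau=b$, and so $\tau>b$.

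By compactness and continuity of $\tau$, there are $J$ and $\gamma_0,\eta_0>0$ with the following property. If $v\ge b-2\eta_0$ and $\rho_0,\dots,\rho_{J-1}$ are within $\eta_0$ of $\rho^*$, then $\tau>b+2\gamma_0$. Put $p=(1-\tilde p)^J$. For the same reason, there is $\eta\in(0,\eta_0]$ such that *every* chain with $v\ge b-2\eta$ has $\tau>b-p\gamma_0/4$.

Now let $m(X)\ge b-\eta$. Outside a negligible event, Theorem 3.1 gives $T_k(X)\ge b-p\gamma_0/2$. It gives $T_k(X)\ge b+\gamma_0$ if the first $J$ coins on the path all choose Lebesgue cuts, which has probability $p$ given $X$. The conditional mean is therefore at least $b+p\gamma_0/2-o(1)$. The claim at $a$ is symmetric, and (1) gives inconsistency. ∎

### A.5 Proof of Proposition 2.1

Write $\operatorname{osc}_R m$ for the oscillation of $m$ on $R$. The next lemma adapts the localization step of [11] to truncated responses, whose regression function is no longer additive.

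**Lemma A.5.** *In the additive model, fix a compact family $\mathcal I$ and $\omega>0$. There is $c>0$ such that the following holds on the event of Lemma A.2, for large $k$. Each large node with $\operatorname{osc}_Rm\ge\omega$ has a good feature: whenever it is among the candidates, the CART cut has gain at least $c$ and shortens a side of $R$ by at least $c$ in both children.*

*Proof.* Suppose $m_i$ is nonconstant on its side of $R$. Within the node,

$$
E[Y\mid X_i=t]=\psi(m_i(t)),\qquad \psi(u)=E[u+V\mid u+V\in I], \tag{6}
$$

where $V$ is a bounded variable plus an independent Gaussian. The function $\psi$ is real analytic and tends to the endpoints of $I$ as $u\to\pm\infty$. It is therefore nonconstant on every interval, so some cut on feature $i$ has positive population gain.

Parametrize closed, possibly degenerate, boxes by their corners, and cuts by their relative position. The population gain is jointly continuous in the box, the cut and $I$. By compactness, the best gain is bounded below on $\{\operatorname{osc}_Rm\ge\omega\}$. The gain vanishes when either piece of the cut side has length zero, so a gain bounded below forces both lengths to be bounded below. Lemma A.2 transfers this to empirical cuts. ∎

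A path can contain at most $d/c$ such cuts, and each node offers its good feature with probability at least $1/d$.

For the proposition, note that $\hat I_j$ lies in a compact family by Lemma A.3. Lemma A.2(a) also holds for the bootstrap samples drawn in $A_j$, by a second application of the Vapnik–Chervonenkis inequality conditional on the data. The local trees of all nodes above depth $K$ contain $O(4^K)=O(k^{1/5})$ boxes, so Lemma A.2(b) applies.

Outside a negligible event, the query's leaf in each local tree is therefore large and has oscillation below $\omega$. Its mean is within $o(1)$ of an average of $\mu_{\hat I_j}(m(x))$ over the leaf. Since $\mu_I(v)$ is uniformly continuous and $\omega$ is arbitrary, (C) follows. For histograms the oscillation tends to zero by continuity of $m$, and the same last step applies. ∎

### A.6 Proof of Theorem 3.3

Negligible events remain negligible for any query with a bounded density. All constants below are independent of that density.

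**Step 1: the chance of a further Lebesgue cut.** Start at a node $R\times I$ on the path, with $I$ in a compact family. Follow the continuation in which every later cut is forced to be Riemann.

Consider a cut that removes length $\Delta$ from a side $i$ of length $\ell$. The removed part has relative mass at most $C\Delta/\ell$. The function $\psi$ in (6) is uniformly Lipschitz on bounded sets, being a ratio with bounded derivatives and a denominator bounded below. The population gain is thus at most

$$
C\frac{\Delta}{\ell}(\operatorname{osc}m_i)^2\le C\,\Delta\operatorname{Lip}(m)\operatorname{osc}_Rm .
$$

The lengths $\Delta$ sum to at most $d$, the gain $\tilde L$ is bounded below, and the sampling errors sum to at most $Kk^{-1/100}$. The Lebesgue probability $q=L/(L+\tilde L)$ at each node is at most $1/2$, so $1-q\ge4^{-q}$. Outside a negligible event, the conditional probability of no further Lebesgue cut is therefore

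$$
\prod(1-q)\ge\exp\big(-C\operatorname{Lip}(m)\operatorname{osc}_Rm\big)-o(1). \tag{7}
$$

**Step 2: deep levels matter little.** By Theorem 3.1(ii) and Lemma A.1(b), chain intervals shrink uniformly to points of a bounded set. A node on the path thus either has its interval in a fixed bounded set, or has boundedly many Lebesgue ancestors and is large. So all node means on the path lie in some $[-B,B]$, outside a negligible event.

Let $T_k^D$ be the tree stopped at depth $D$. We claim that for each $\epsilon>0$ there is $D$ such that every query $X'$ with a bounded density satisfies

$$
\limsup_k E|T_k(X')-T_k^D(X')|\le\epsilon. \tag{8}
$$

Choose $J$ so that $J$ Lebesgue cuts leave an interval shorter than $\epsilon/2$. This handles paths with at least $J$ such cuts above depth $D$. On the other paths, the intervals down to depth $D$ lie in a compact family depending only on $J$. While the oscillation exceeds $\omega$, each level makes a cut as in Lemma A.5 with probability at least $1/(2d)$. So the oscillation at depth $D$ exceeds $\omega$ with a probability that tends to zero as $D\to\infty$.

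When it is at most $\omega$, (7) bounds the chance of another Lebesgue cut by $C_J\omega+o(1)$. Without such a cut, $|T_k-T_k^D|\le C_J\omega+o(1)$. Choosing first $\omega$ and then $D$ gives (8).

**Step 3: the root creates a jump.** Suppose $h_k\to m$ in $L^2$ along a subsequence. The population Lebesgue gain at the root is positive, analytic and vanishes at $\pm\infty$. It has finitely many maximizers, all in $(a,b)$ by Lemma A.4(b). The empirical maximizer approaches this finite set. Along a further subsequence, it is closest to one point $z^*$ with probability bounded below. By Lemma A.5, the conditional probability of a Lebesgue cut at the root is also bounded below.

Let $X^+$ and $X^-$ be queries with bounded densities such that $\pm(m(X^\pm)-z^*)\ge\eta$ for some $\eta>0$. On the event just described, (C) sends $X^+$ up and $X^-$ down. By (7), with probability bounded below $X^+$ meets no further Lebesgue cut. In that case

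$$
T_k(X^+)-T_k(X^-)\ge\mu_{[z^*,\infty)}(a)-z^*-o(1).
$$

So there are $p,\gamma>0$, independent of the pair, with the following property. For large $k$, with probability at least $p$, a Lebesgue cut at the root separates the pair and their predictions differ by at least $\gamma$.

**Step 4: Riemann cuts cannot cancel the jump.** Fix $\epsilon$, take $D$ from (8), and take $N\ge2^D/\epsilon$. Consider the vectors of values of the nonconstant $m_i$ that are interior to their ranges and give $m=z^*$. They form a nonempty open piece of a hyperplane on which no coordinate is constant. Each $m_i$ has only countably many local extreme values. We can therefore choose $N$ such vectors that avoid these values and differ pairwise in every coordinate.

Take preimages, giving the inactive coordinates distinct values. Small boxes $Q_1,\dots,Q_N$ around them have disjoint projections on every axis and satisfy $|m-z^*|\le\epsilon$. Each contains a ball where $m\ge z^*+\eta$ and a ball where $m\le z^*-\eta$, for some $\eta>0$. Choose a box uniformly at random, and draw $X^\pm$ uniformly from its two balls.

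The top $D$ levels contain fewer than $2^D$ Riemann hyperplanes, and each meets at most one box. With probability at least $1-\epsilon$, none meets the chosen box. There are then two cases.

- The queries are together at depth $D$, so $T_k^D(X^+)=T_k^D(X^-)$.
- A Lebesgue cut separates them. For Gaussian noise $\mu_I'(v)$ is a variance, bounded below on compact families. By (C), it is $X^+$ that goes up, so $T_k(X^+)\ge T_k(X^-)$.

Together with (8) and Step 3, this gives, along the subsequence,

$$
\liminf_k E[T_k(X^+)-T_k(X^-)]\ge p\gamma-2\epsilon-2B\epsilon .
$$

But $h_k\to m$ makes this limit equal to $E[m(X^+)-m(X^-)]\le2\epsilon$. For small $\epsilon$ this is a contradiction. ∎

### A.7 Proof of Theorem 3.4

Fix $B,\epsilon>0$. The intervals with $\alpha\le B$, $\beta\ge-B$ and $\beta-\alpha\ge\epsilon$ form a compact family. By Lemmas A.1(a) and A.2, outside a negligible event the path makes at most some fixed number $J$ of Lebesgue cuts in this family above depth $K$. Choose $D$ so that $D$ coins give more than $J$ Lebesgue cuts with probability at least $1-\epsilon$.

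The top $D$ levels contain fewer than $2^D$ hyperplanes, all independent of $X$. The marginals of $X$ are continuous, and its distance to its nearest neighbour $X^{NN}$ tends to zero in probability. With probability tending to one, no such hyperplane separates the two points.

At a Lebesgue cut the query follows $Y^{NN}$, so the two points stay together to depth $D$. If $|Y^{NN}|\le B$, their interval can leave the family only by becoming shorter than $\epsilon$. That interval contains both $Y^{NN}$ and $T_k(X)$, which proves the first claim.

The squares of $Y^{NN}$ are uniformly integrable. For slowly growing $B_k$, the clipped tree $\bar T_k$ therefore satisfies $\bar T_k(X)-Y^{NN}\to0$ in $L^2$. Since $E|m(X^{NN})-m(X)|\to0$ for every bounded measurable $m$ [5, Chapter 5], the integrated squared bias tends to zero. Hoeffding's variance bound for U-statistics [7] gives $\operatorname{Var}F_n(x)\le(k/n+1/M)\operatorname{Var}\bar T_k(x)$. The integrated variance therefore tends to zero as well. ∎

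### A.8 Proofs for the two examples

We apply the compactness arguments with $[-1,1]$ in place of $[a,b]$, so that constants are uniform in $\delta$.

**Proof of (2).** Centre so that $Em(X)=0$, and write $g=g_{\rho^*}$. Then $\int(1+|y|)|g-\varphi|=O(\delta^2)$, and $(\log g)'(y)=-y+O(\delta^2)$ on $[-1,1]$. By Theorem 3.1, it suffices to show that every cut farther than $C\delta^2$ from $2v$ sends the chain towards $2v$. For $|z|>15\delta$ this follows from Lemma A.4(c).

At the root, $|z_0|\le\delta$ by Lemma A.4(b). The midpoint rule then reads $(4/\pi-2)z_0=O(\delta^2)$. Since $\mu_{\mathbb R}(v)=v$, the claim holds there.

Take a later cut with $|z|\le15\delta$. One endpoint of its interval lies between $z_0$ and $z$. By Lemma A.1(a), the length $\ell$ of the interval tends to zero with $\delta$. So $g$ is nearly constant on it, and the midpoint rule makes both parts longer than $\ell/3$. Hence $\ell=O(\delta)$.

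On an interval within $O(\delta)$ of zero, a density with logarithmic derivative $\theta-y+O(\delta^2)$, where $|\theta|\le\delta$, has mean $\xi+\frac{\ell^2}{12}(\theta-\xi+O(\delta^2))$. Apply this with $\theta=v$ to the whole interval and with $\theta=0$ to its parts. As in Section A.3, we get $z-\xi=\frac{\ell^2}{24}(-\xi+O(\delta^2))$, and so

$$
\mu_I(v)-z=\frac{\ell^2}{24}\big(2v-z+O(\delta^2)\big).
$$

This proves the claim. ∎

**Proof of (3).** Before the first Lebesgue cut, the unique population CART cut bisects the cell. At depth $i-1$, the gains converge to $L=\delta^24^{-i}$ and $\tilde L=2/\pi+O(\delta^2)$. The first Lebesgue cut therefore occurs there with limiting probability $\frac\pi2\delta^24^{-i}(1+O(\delta^2))$.

The density of $Y$ on such a cell is symmetric and log-concave. A log-concave density has only one cut satisfying the midpoint rule [12], so the cut is at its centre, and the query goes to side $r_i(X)$. By (7), with probability $1-O(\delta^2)$ no further Lebesgue cut occurs. In that case $T_k(X)-m(X)=r_i(X)\sqrt{2/\pi}+O(\delta)$. Otherwise $|T_k(X)|\le B$ by Step 2 of Section A.6.

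Again by (7), a first Lebesgue cut below depth $D$ has limiting probability $O(\delta^22^{-D})$. On paths with no Lebesgue cut, $T_k(X)-m(X)\to0$ in probability. Summing over $i\le D$ and letting $D\to\infty$ gives (3). ∎
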